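\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{rmk}{Remark}
\newenvironment{prf}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\newcommand\K{\mathbf{K}}
\newcommand\E{\mathbf{E}}
\newcommand\R{\mathbb{R}}
\newcommand\BT{\Sigma}
\newcommand\B{\mathcal{B}}
\newcommand\Sh{\mathcal{R}}
\newcommand\vbl{\mathrm{vbl}}
\newcommand\one{\mathbf{1}}

\title{A Resource Bounded EL Theorem for the Local Lemma\\ without Hardness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The resource bounded EL Theorem rests on an unproven circuit lower bound. We prove an unconditional version for sets given by the local lemma. Suppose that events on $n$ fair bits, each reading at most $k$ bits, satisfy Shearer's condition when their probabilities are multiplied by $1+\eta$, and let $\delta$ be Shearer's bound for these larger probabilities. Then some string avoiding all the events has polynomial time Kolmogorov complexity at most $\log(1/\delta)+O(\log n)+(2k/\eta)^{O(1)}$. The decompressor is not given the events, and the coefficient of $\log(1/\delta)$ is optimal. As an application, every $k$-SAT formula with $m$ clauses and at most $2^k/(ek)$ occurrences per variable has a satisfying assignment of polynomial time complexity at most $2m2^{-k}+O(\log n)+k^{O(1)}$.
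\end{abstract}

\section{Introduction}

The EL Theorem of Epstein and Levin \cite{Levin16} says that a non-exotic set of large measure has a simple member. Epstein \cite{Epstein22} derived a polynomial time form of it from the work of Antunes and Fortnow \cite{AF09}: a language in $\mathbf{P}$ that is efficiently sampled with probability $\delta$ at length $n$ has a member $x$ of that length with
$$\K^t(x)\leq\log(1/\delta)+O(\log n).$$
Here $\K^t$ is Kolmogorov complexity with a polynomial time bound $t$. Taking $\delta$ from the Lov\'asz Local Lemma, he obtained simple solutions to combinatorial problems, a method he calls resource bounded derandomization.

These results have two hypotheses. One is \textbf{Crypto}, the assumption that some language in $\mathbf{DTIME}(2^{O(n)})$ has no circuits of size $2^{o(n)}$ with $\Sigma_2^p$ gates. The other is uniformity: the instance has to be computable from $n$ in polynomial time. This paper removes both for the local lemma, at the price of an additive term polynomial in the number of bits that one event reads and in the inverse slack.

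A \textit{$k$-local system} is a finite family of events on $\{0,1\}^n$, each determined by at most $k$ coordinates. A \textit{solution} is a string that lies in none of them. The vector of their probabilities is $p$. Shearer's polynomial $Q$ and region $\Sh$ are defined in Section \ref{sec:conv}. If $p\in\Sh$, the solutions have density at least $Q(p)$.\\

\noindent\textbf{Theorem. (Unconditional Resource Bounded EL)} \textit{There is a polynomial $t$ such that for all $0<\eta\leq1$, every $k$-local system with $(1+\eta)p\in\Sh$ has a solution $x$ with}
$$\K^t(x)\leq\log(1/\delta)+O(\log n)+(2k/\eta)^{O(1)},\qquad \delta=Q((1+\eta)p).$$

Nothing is assumed about the complexity of the events. The theorem therefore gives one polynomial time generator whose range contains a solution of every such system, with the displayed seed length. The coefficient of $\log(1/\delta)$ cannot be lowered, and some additive term in $k$ is necessary (Section \ref{sec:lower}).

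The closest results known to us are the following. Artemenko, Impagliazzo, Kabanets and Shaltiel \cite{AIKS16} hit every set of density $\delta$ that has polynomial size circuits with seed length $\log(1/\delta)+O(\log n)$, assuming exponential hardness for nondeterministic circuits. The coding theorem of Lu, Oliveira and Zimand \cite{LOZ22} needs no assumption, but its programs depend on a long random string supplied to the decompressor. Unconditionally, the solutions of a $k$-local system are defined by a CNF of width $k$, so the generator of Gopalan, Meka and Reingold \cite{GMR13} gives $O(k\log(1/\delta)+k^2+\log n)$. Our theorem replaces the factor $O(k)$ in the first term by $1$. For read-once CNFs, seed length $O(\log n)+\tilde O(\log(1/\delta))$ is known \cite{DHH20}. Deterministic algorithms for the local lemma \cite{MT10,CGH13,Harris} give complexity $O(\log n)$ for the uniform instances to which they apply. They read the instance, so they give no such bound when the instance is incompressible.

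The proof moves the marginals of the bits toward $0$ or $1$ in small pseudorandom steps. Each bit of the program is paid for by a drop in a potential that starts near $\ln(1/\delta)$. Rounding marginals by means of the multilinearity of $Q$ is an idea of Harvey, Srivastava and Vondr\'ak \cite[Section 4.1]{HSV18}. The small steps resemble stochastic localization \cite{Eldan13}, and we use a movable barrier in the spirit of \cite{BSS12}. The main new point is the barrier itself. Its optimality condition bounds the Hessian of $-\ln Q$, and this allows many marginals to move at once.

\subsection{Resource Bounded Derandomization}

In the symmetric local lemma, the slack can be supplied by locality alone. This leads to the following statements.\\

\noindent\textbf{Theorem. (Unconditional Resource Bounded Derandomization)} \textit{There is a polynomial $t$ for which the following hold.}
\begin{enumerate}
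\item \textit{Let a $k$-local system have $m$ events, each of probability at most $p_0$ and sharing coordinates with at most $d$ others. If $ep_0(d+1)\leq1$, it has a solution $x$ with}
$$\K^t(x)\leq 2p_0m+O(\log n)+k^{O(1)}.$$
\item \textit{Every $k$-SAT formula with $n$ variables, $m$ clauses and at most $2^k/(ek)$ occurrences per variable has a satisfying assignment $x$ with}
$$\K^t(x)\leq 2m2^{-k}+O(\log n)+k^{O(1)}.$$
\item \textit{Every $k$-regular digraph on $n$ vertices, $k\geq5$, has a partition $x$ into $\lfloor k/(3\ln k)\rfloor$ parts, each containing a directed cycle, with}
$$\K^t(x)\leq n/(k^2\ln k)+O(\log n)+k^{O(1)}.$$
\end{enumerate}

Under \textbf{Crypto} and uniformity, the bounds of \cite{Epstein22} for the last two problems are $2em2^{-k}+O(\log n)$ and $2n/k^2+O(\log n)$. Ours imply these whenever the term $k^{O(1)}$ is absorbed by the other two. For $k$-SAT this is the case if every variable occurs and $k\leq\log n-C\log\log n$, for a suitable constant $C$. For cycles it is the case if $k$ is at most a small fixed power of $n$. For larger $k$ our bounds can be the weaker ones.

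\subsection{Future Work}

We do not remove \textbf{Crypto} for all languages in $\mathbf{P}$. That would, for instance, construct $n$-bit primes in deterministic polynomial time. We also say nothing new about the vector balancing example of \cite{Epstein22}, whose events read up to $n$ bits. Can the additive term be reduced to $O(k+\log n)$ for constant $\eta$? Is there a version for structured events that read many bits?

\section{Conventions}
\label{sec:conv}

We write $\BT=\{0,1\}$, $[n]=\{1,\dots,n\}$ and $\|x\|$ for the length of a string. Throughout, $n\geq2$, $\log$ has base 2, and constants hidden in $O(\cdot)$ are absolute. $\K^t(x)$ is the length of a shortest program that makes the prefix-free universal machine print $x$ within $t(\|x\|)$ steps, and $\K(x)$ has no time limit. Inequalities between vectors or matrices are entrywise, as are products of vectors.

Each event $B$ of a $k$-local system $\B$ comes with a set $\vbl(B)$ of between $1$ and $k$ coordinates that determine it. Its probability under the uniform measure is $p_B$. Let $\B_v=\{B:v\in\vbl(B)\}$ and $N(B)=\bigcup_{v\in\vbl(B)}\B_v$. A set of events is \textit{independent} if their sets $\vbl(B)$ are pairwise disjoint. For $S\subseteq\B$ put
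$$Q_S(w)=\sum_{I\subseteq S\textrm{ independent}}\ \prod_{B\in I}(-w_B),\qquad Q=Q_\B,\qquad \Sh=\{w\geq0:Q_S(w)>0\textrm{ for all }S\}.$$
Shearer's lemma \cite{Shearer85} states that the solutions have density at least $Q(p)$ when $p\in\Sh$. The usual hypothesis $w_B\leq\alpha_B\prod_{A\in N(B)\setminus\{B\}}(1-\alpha_A)$, with $0\leq\alpha_B<1$, implies $w\in\Sh$ and $Q(w)\geq\prod_B(1-\alpha_B)$ \cite{SS05}.

We use two standard sample spaces. A random polynomial of degree less than $j$ over $\mathbb{F}_{2^b}$, where $2^b\geq n$, gives $n$ uniform, $j$-wise independent field elements from a seed of $jb$ bits. A random affine Toeplitz map $\BT^a\to\BT^b$ has uniform, pairwise independent values and is described by $O(a+b)$ bits.

\section{Shearer's Polynomial}

This section shows that a spectral bound at one point of $\Sh$ leaves room to increase the weights. Let $\Phi_S=-\ln Q_S$ and $\Phi=\Phi_\B$. We need the following facts from \cite[Proposition 2.8 and Theorem 2.10]{SS05}. The region $\Sh$ is closed downward. On $\Sh$, the function $\Phi$ is a convergent power series in $w$ with nonnegative coefficients, no constant term, and linear part $\sum_Bw_B$.

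The series $\Phi_S$ consists of those terms of $\Phi$ that use only events of $S$. Thus $Q\leq Q_S$ on $\Sh$, and \textit{a path of nonnegative vectors that starts in $\Sh$ cannot leave $\Sh$ while $\Phi$ stays bounded.} Note also that $\Sh$ is relatively open in $[0,1)^\B$.

Write $\partial_B=w_B\frac{\partial}{\partial w_B}$, and $\partial_h=\sum_Bh_B\partial_B$ for a constant vector $h$. At a positive $w\in\Sh$ define
$$\mu_B=\partial_B\Phi=w_BQ_{\B\setminus N(B)}/Q,\qquad G_{BA}=\partial_A\ln\mu_B.$$
Since
\begin{equation}\label{eq:mu}
\ln\mu_B=\ln w_B+\Phi-\Phi_{\B\setminus N(B)},
\end{equation}
we have $\mu_B\geq w_B$, and $G$ is entrywise at least the identity matrix. Since $\mu_BG_{BA}=\partial_A\partial_B\Phi$, the matrix $G$ is self-adjoint for the inner product $\langle u,u'\rangle=\sum_B\mu_Bu_Bu'_B$. The associated norm is written $\|u\|_\mu$.

For $T\subseteq[n]$, let $\one_T$ be the vector with entries $|\vbl(B)\cap T|$, and let $\one_v=\one_{\{v\}}$. Put $M_v=\sum_{B\in\B_v}\mu_B=\|\one_v\|_\mu^2$. An independent set has at most one member in $\B_v$, so $Q$ is affine under a common scaling of the weights in $\B_v$. Differentiating along this scaling gives
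\begin{equation}\label{eq:clique}
Q_{\B\setminus\B_v}/Q=1+M_v,\qquad \langle\one_v,G\one_v\rangle=M_v+M_v^2.
\end{equation}

The first lemma is an analogue of the tree-graph inequalities of percolation theory \cite{AN84}.

\begin{lmm}\label{lmm:tree}
At every positive $w\in\Sh$ and for every $h\geq0$, $\ \partial_hG\leq\|Gh\|_\infty\,G^2$.
\end{lmm}
\begin{prf}
Fix $w$ and $h,h'\geq0$. Let $u$ be the constant vector with entries $u_A=(Gh)_A(Gh')_A$, evaluated at $w$. For $B\in S$, we show by induction on $|S|$ that $f=\Phi_S-\Phi_{S\setminus\{B\}}$ satisfies, at $w$,
\begin{equation}\label{eq:ind}
\partial_h\partial_{h'}f\leq\partial_uf.
\end{equation}
By telescoping, the inequality then holds for $\Phi_S-\Phi_{S'}$ whenever $S'\subseteq S$.

The identity $Q_S=Q_{S\setminus\{B\}}-w_BQ_{S\setminus N(B)}$ gives
$$f=-\ln(1-e^\ell),\qquad \ell=\ln w_B+\Phi_{S\setminus\{B\}}-\Phi_{S\setminus N(B)}.$$
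By induction, $\partial_h\partial_{h'}\ell\leq\partial_u\ell-u_B$. Put $\nu=e^\ell/(1-e^\ell)$, so that $\partial_hf=\nu\,\partial_h\ell$ and $\ln\nu=\ln w_B+\Phi_S-\Phi_{S\setminus N(B)}$. Each term of $\Phi_S-\Phi_{S\setminus N(B)}$ is a term of $\Phi-\Phi_{\B\setminus N(B)}$. Hence
$$0\leq(1+\nu)\partial_h\ell=\partial_h\ln\nu\leq(Gh)_B,$$
and likewise for $h'$. Therefore
$$\partial_h\partial_{h'}f=\nu\,\partial_h\partial_{h'}\ell+\nu(1+\nu)\,\partial_h\ell\,\partial_{h'}\ell\leq\nu(\partial_u\ell-u_B)+\nu u_B=\partial_uf,$$
which is (\ref{eq:ind}). Now (\ref{eq:mu}) gives $\partial_h\partial_{h'}\ln\mu_B\leq(Gu)_B$. Taking $h'$ to be the indicator of $A$, we get $\partial_hG_{BA}\leq\sum_{A'}G_{BA'}(Gh)_{A'}G_{A'A}$.
\end{prf}

\begin{lmm}\label{lmm:room}
Let $L\geq\max\{k,2\}$. Suppose that at a positive $w\in\Sh$ there is a vector $y$ with $Gy\leq Ly$ and all $y_B\geq1/L$. Put
$$H=\sum_{j\geq0}(2L)^{-j}G^{j+1},\qquad F(w')=\Phi(w')+\sum_By_B\,\mu_B(w').$$
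\begin{enumerate}
\item $M_v\leq L$ for all $v$, and $(Hu)_B\leq2u_B+4L^2\|u\|_\mu$ for all $u\geq0$ and all $B$.
\item If $h\geq0$ and $\|Hh\|_\infty\leq1/(4L)$, then $we^h\in\Sh$ and $F(we^h)-F(w)\leq6L\langle y,h\rangle$.
\end{enumerate}
\end{lmm}
\begin{prf}
As $G\geq0$ and $y>0$, the spectral radius of $G$ is at most $L$. By self-adjointness its operator norm is also at most $L$. So the series for $H$ converges, $H$ is self-adjoint, and $Hy\leq2Ly$. Equation (\ref{eq:clique}) gives $M_v\leq L$.

The coefficients of $\Phi-\Phi_{\B\setminus N(B)}$ are at most those of $\sum_{A\in N(B)}\partial_A\Phi$. Also $\sum_{A\in N(B)}\mu_A\leq kL\leq L^2$. So (\ref{eq:mu}) and Cauchy--Schwarz give
$$(Gu)_B\leq u_B+\sum_{A\in N(B)}\mu_A(Gu)_A\leq u_B+L^2\|u\|_\mu.$$
Iterating, $(G^{j+1}u)_B\leq u_B+2L^{j+2}\|u\|_\mu$. Summing over $j$ proves the first part.

For the second part, let $G(s)$ be the matrix at $we^{sh}$, for $0\leq s\leq1$. Let
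$$J(s)=\sum_{j\geq0}\left(\frac{s}{2L}\right)^jG^{j+1}\leq H,\qquad\textrm{so that}\qquad J(0)=G(0),\quad J'=J^2/(2L).$$
Consider an initial interval on which the path is in $\Sh$ and $\|G(s)h\|_\infty\leq1/(2L)$. There Lemma \ref{lmm:tree} gives $G'(s)\leq G(s)^2/(2L)$. The entrywise positive part $P(s)$ of $G(s)-J(s)$ thus satisfies
$$P(s)\leq\frac1{2L}\int_0^s\big(G(s')P(s')+P(s')J(s')\big)\,ds',$$
so $P=0$ by Gr\"onwall's inequality. Hence $G(s)\leq H$ on the interval. It follows that $\|G(s)h\|_\infty\leq1/(4L)$ and
$$\mu_B(we^{sh})\leq e^{(Hh)_B}\mu_B(w)\leq(1+2(Hh)_B)\,\mu_B(w)\leq2\mu_B(w).$$
In particular $\frac{d}{ds}\Phi=\sum_Bh_B\mu_B(we^{sh})$ is bounded. So neither of the two conditions can fail at the end of the interval, and by continuity the interval extends to $[0,1]$. Finally,
$$F(we^h)-F(w)\leq2\sum_B\mu_Bh_B+2\langle y,Hh\rangle\leq2L\langle y,h\rangle+2\langle Hy,h\rangle\leq6L\langle y,h\rangle.$$
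\end{prf}

\section{Simple Sign Vectors}

The next lemma converts program length into correlation with an unknown vector, at almost the ideal rate. Its ingredients are familiar. Hashing an index into the seeds of a sampler is used in \cite{AF09,AIKS16}. Splitting coordinates into pieces of comparable weight is used for halfspaces in \cite{RS10}, and sharing one random string among many pieces is used in \cite{HZ20}.

\begin{lmm}\label{lmm:sign}
There is a polynomial time decoder, which maps $1^n$ and a self-delimiting code $\pi$ to a vector $\sigma\in\{-1,1\}^n$, with the following property. For every $g\in\R^n$, with $\Gamma=\sum_v\ln\cosh g_v$, some code satisfies
$$\sum_vg_v\sigma_v-\|\pi\|\ln2\geq\Gamma-O\big((1+\sqrt\Gamma)\log n\big).$$
\end{lmm}
\begin{prf}
Let $b=\max\{1,\lceil\sqrt\Gamma\rceil\}$ and $\ell=6b+2$. If $\ell\geq n$, the code lists the signs of $g$, which suffices because $|g_v|\geq\ln\cosh g_v$. Otherwise cut $[n]$ greedily into intervals $I$, each of which is a singleton or has $\Gamma_I=\sum_{v\in I}\ln\cosh g_v\leq b$. Two consecutive intervals have total more than $b$, so there are at most $2b+1$ intervals.

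Fix $I$ and let $X=\sum_{v\in I}g_v\sigma_v$. For independent uniform signs, all moments of $X$ are nonnegative, $\E e^X=e^{\Gamma_I}$, and $\E e^{2X}\leq e^{4\Gamma_I}$, since $\cosh2x\leq\cosh^4x$. If $\Gamma_I\leq b$, then
$$\sum_{j\geq\ell}\E X^j/j!\leq2^{-\ell}e^{4b}\leq1/2.$$
Now take $\ell$-wise independent signs, generated from a seed of $s=\ell\lceil\log n\rceil$ bits. As $\ell$ is even, $e^x\geq\sum_{j<\ell}x^j/j!$ for all real $x$. So $\E e^X\geq e^{\Gamma_I}/2$ over the seeds. This also holds if $I$ is a singleton.

List the values of $X$ over all seeds as $X_1\geq X_2\geq\cdots$. Since $\sum_{j\leq2^s}1/j\leq s+1$, there is a $j$ such that $\beta_I=j2^{-s}$ satisfies
$$\beta_Ie^{X_j}\geq e^{\Gamma_I}/(2s+2).$$
Call the first $j$ seeds good for $I$. Each has $X\geq\Gamma_I+\ln(1/\beta_I)-O(\log n)$.

A random affine Toeplitz map $\BT^{s+\lceil\log n\rceil+1}\to\BT^s$ gives a pairwise independent list of seeds. By Chebyshev's inequality, its first $\lceil2n/\beta_I\rceil$ entries contain no good seed for $I$ with probability at most $1/(2n)$. So one map works for all intervals. The code gives $\ell$, this map, the endpoints of the intervals, and for each $I$ the position of a good seed in the list. The decoder fills each interval with the signs produced there by its seed. The code has length $\sum_I\log(1/\beta_I)+O(b\log n)$, and summing over $I$ finishes the proof.
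\end{prf}

\section{Resource Bounded EL Theorem}

\begin{thr}\label{thr:el}
There are a polynomial $t$ and a constant $C$ such that the following holds. Let $0<\eta\leq1$, let $\B$ be a $k$-local system on $\BT^n$ with $(1+\eta)p\in\Sh$, and let $\delta=Q((1+\eta)p)$. Then $\B$ has a solution $x$ with
$$\K^t(x)\leq\log(1/\delta)+O\big(\log n+(2k/\eta)^C\big).$$
\end{thr}

We first set up the process that the decompressor runs. We then bound the cost of one move, and derive the theorem from that bound.

\subsection{States, Moves and the Potential}

Let $\Lambda=\ln(1/\delta)$. We may assume $\Lambda+(2k/\eta)^C\leq n$, since otherwise a solution can be printed literally. Let $W$ be the least power of $2^{12}$ that is at least $2\Lambda+(2k/\eta)^C$. Thus $W=O(n)$. Put
$$L=\lceil100(k+\ln W)/\eta\rceil,\qquad\theta=W^{-1/12},\qquad\rho=W^{-7/12},\qquad\tau=24L/\theta^2.$$
We have $2^L\geq(2^kW)^{60}$ and $e^{\eta L}\geq W^{100}$. Also $2k/\eta\leq W^{1/C}$ and $W\geq2^C$. So by choosing $C$ large, we can make
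\begin{equation}\label{eq:small}
L^{15}/(\eta W^{1/12})\quad\textrm{smaller than any prescribed absolute constant.}
\end{equation}

\paragraph{Fewer coordinates.} Discard the empty events. Each remaining event has $p_B\geq2^{-k}$, and $\sum_Bp_B\leq\Lambda$. So there are at most $2^kW$ events, and they read at most $k2^kW$ coordinates. Let $n'$ be the least power of two that is at least $(k2^kW)^2$. If $n'<n$, some pairwise independent hash $\chi:[n]\to[n']$, described by $O(\log n)$ bits, is injective on the coordinates that are read. Rename these coordinates by $\chi$. A solution $x'$ of the renamed system yields the solution $x_v=x'_{\chi(v)}$. Until the final count of length and time, we may therefore assume $n\leq2(k2^kW)^2$. In particular $\log n\leq L$.

\paragraph{States.} A \textit{state} gives each coordinate $v$ a marginal $q_v\in(0,1)$, a clock value $c_v>0$ and a counter $j_v$. Initially $q_v=1/2$, $c_v=2^{-L}$ and $j_v=0$. Let $s_v=\min\{q_v,1-q_v\}$ be the probability of the less likely value of $v$, with ties broken in a fixed way.

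For each $v$, add to $\B$ a formal event, the \textit{clock} of $v$, with $\vbl=\{v\}$. From now on $p_B$ depends on the state. For an original event it is the probability of $B$ under the product measure with marginals $q_v$. For the clock of $v$ it is $c_v$. All $p_B$ are positive. The clocks are used only in the analysis, where they force the marginals to converge.

\paragraph{Moves.} For $\xi\in[-\theta,\theta]^n$, let $p(\xi)$ be the vector obtained when, for every $v$, the probability of the less likely value is multiplied by $1+\xi_v$ and $c_v$ is multiplied by $1+\xi_v/2$. A \textit{move} consists of a block $T\subseteq[n]$ and signs $\sigma$. It makes this change with $\xi_v=\theta\sigma_v$ on $T$ and $\xi_v=0$ elsewhere, and it adds one to $j_v$ for $v\in T$. Progress is measured by
$$Z=\sum_v2^{-j_v}.$$
A block is specified by a seed for $L$-wise independent sampling at rate $\rho$, which takes at most $L^2$ bits. The signs are specified by a code from Lemma \ref{lmm:sign}.

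\paragraph{The potential.} For a state, define
$$\Psi=\min_{w\in\Sh,\ w>0}\Big(\Phi(w)+\sum_By_B\,\mu_B(w)\Big),\qquad\textrm{where}\quad y_B=\Big(\frac{(1+\eta/4)\,p_B}{w_B}\Big)^L.$$
Both terms are nonnegative. The minimum is attained in the interior. Indeed, $\Phi\to\infty$ as $w$ leaves $\Sh$, and $y_B\mu_B\geq y_Bw_B\to\infty$ as $w_B\to0$. At a minimizer, apply $\partial_B$ and use $\partial_By_B=-Ly_B$ and $\partial_B\mu_A=\mu_BG_{BA}$. After division by $\mu_B$, this gives
\begin{equation}\label{eq:stat}
1+(Gy)_B=Ly_B\qquad\textrm{for all }B.
\end{equation}
So Lemma \ref{lmm:room} applies at the minimizer, in every state.

\begin{lmm}\label{lmm:start}
In the initial state, $\Psi\leq(1-\eta/7)\Lambda+2$.
\end{lmm}
\begin{prf}
Let $z_1=1+\eta$, $z_2=1+3\eta/4$ and $z_3=1+\eta/2$. The function $\Phi(zp)$ is nonnegative and convex in $\ln z$, with derivative $\sum_B\mu_B$. Hence, for the system without clocks, at $z_2p$ we have $\Phi\leq\Lambda$ and $\sum_B\mu_B\leq\Lambda/\ln(z_1/z_2)\leq8\Lambda/\eta$.

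Now give every clock a weight $c\in[0,z_22^{-L}]$. Shearer's polynomial becomes $\sum_{T\subseteq[n]}(-c)^{|T|}Q_{S(T)}$, where $S(T)$ is the set of original events that read no coordinate of $T$. Nonnegativity of the coefficients of $\Phi$, together with (\ref{eq:clique}), gives
$$Q_{S(T)}/Q\leq\prod_{v\in T}(1+M_v)\leq(1+8\Lambda/\eta)^{|T|}.$$
As $nc(1+8\Lambda/\eta)\leq1/4$, the new polynomial is at least $(2-e^{1/4})Q\geq Q/2$ for all these $c$. So in the system with clocks, $z_2p\in\Sh$ and $\Phi(z_2p)\leq\Lambda+1$.

Take $w=z_3p$. Then $\Phi(w)\leq(z_3/z_2)(\Lambda+1)\leq(1-\eta/7)(\Lambda+1)$, and convexity gives $\sum_B\mu_B\leq7(\Lambda+1)/\eta$. Every $y_B$ is at most $(1-\eta/6)^L\leq W^{-16}$, so $\sum_By_B\mu_B\leq1$.
\end{prf}

\subsection{The Cost of One Move}

\begin{lmm}\label{lmm:move}
From any state with $\Psi\leq W$ there is a move, with description $\pi$, to a state whose values $\Psi'$ and $Z'$ satisfy
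$$\Psi'+\|\pi\|\ln2\leq\Psi+O(L^{14}W^{3/4})\ln(Z/Z').$$
\end{lmm}
\begin{prf}
Let $w$ attain $\Psi$. Fix the corresponding $y$, and take $H$ and $F$ from Lemma \ref{lmm:room}. Thus $F(w)=\Psi$, $\sum_By_B\mu_B\leq W$, and $\sum_B\mu_B\leq LW$ by (\ref{eq:stat}).

\medskip\noindent\textit{Good blocks.} We have $\|\one_v\|_\mu\leq\sqrt L$ and $\|\one_{[n]}\|_\mu\leq L\sqrt{LW}$. So Lemma \ref{lmm:room}(1) gives
\begin{equation}\label{eq:entries}
\|H\one_v\|_\infty\leq L^4,\qquad\|H\one_{[n]}\|_\infty\leq L^4\sqrt W.
\end{equation}
Call $T$ \textit{good} if $\|H\one_T\|_\infty\leq2L^5$. For a random block, $(H\one_T)_B$ is a sum of $L$-wise independent terms in $[0,L^4]$. Its mean is at most $\rho L^4\sqrt W\leq L^4$. Expanding its $L$th moment over the at most $L^L$ set partitions of $[L]$ bounds that moment by $L^LL^{4L}$. So it exceeds $2L^5$ with probability at most $2^{-L}$. There are at most $2^kW+n$ events, and therefore
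\begin{equation}\label{eq:good}
\Pr[T\textrm{ is not good}]\leq\rho/2.
\end{equation}

\noindent\textit{A majorant.} Put $w_B(\xi)=w_B\,p_B(\xi)/p_B$ and $f(\xi)=F(w(\xi))$. The ratios that define $y$ are unchanged. So after a move, $\Psi'\leq f(\xi)$, provided that $w(\xi)\in\Sh$.

The probability of either value of $v$ is multiplied by a factor $1+\lambda\xi_v$ with $|\lambda|\leq1$, and so is $c_v$. Hence the coefficients of the polynomial $w_B(\xi)$ are bounded in absolute value by those of
$$\bar w_B(\xi)=w_B\prod_{v\in\vbl(B)}(1+\xi_v).$$
The series $F$ has nonnegative coefficients. So the Taylor coefficients of $f$ at $0$ are bounded in absolute value by those of $\bar f(\xi)=F(\bar w(\xi))$.

Let $X(T)=\langle y,\one_T\rangle$. Let $Y(T)$ be the sum of the coefficients of $\xi_u\xi_v$ in $\bar f$ over pairs $u<v$ in $T$. If $r>0$ and $r\|H\one_T\|_\infty\leq1/(4L)$, then Lemma \ref{lmm:room}(2), with $h=r\one_T$, gives $we^{r\one_T}\in\Sh$ and
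\begin{equation}\label{eq:major}
\bar f(\xi)-\bar f(0)\leq6Lr\,X(T)\qquad\textrm{for $\xi$ equal to $r$ on $T$ and $0$ elsewhere.}
\end{equation}
By (\ref{eq:entries}), this applies to $T=[n]$ with $r=1/(4L^5\sqrt W)$. Since $X([n])\leq LW$, we get $Y([n])\leq24L^7W^{3/2}$. For a random block, therefore,
\begin{equation}\label{eq:means}
\E X(T)\leq\rho LW,\qquad\E Y(T)\leq24\rho^2L^7W^{3/2}.
\end{equation}

\noindent\textit{Choosing the signs.} Let $T$ be good. Then (\ref{eq:major}) holds with $r=1/(8L^6)$, and $\theta\leq r$ by (\ref{eq:small}). So every move on $T$ has $w(\xi)\in\Sh$, and the Taylor series of $f$ converges absolutely there. Its terms of degree at least three contribute at most
$$(\theta/r)^3\cdot6LrX(T)=384L^{13}\theta^3X(T).$$
Its mixed terms of degree two contribute at most $\theta^2Y(T)$. Its linear coefficients $g_v$ satisfy $\sum_{v\in T}|g_v|\leq6LX(T)$.

It remains to treat the terms $\xi_v^2$. Along the $v$th axis, $Q$ is affine in $\xi_v$, and so is each $\mu_BQ=w_BQ_{\B\setminus N(B)}$. This is because these polynomials use at most one weight from $\B_v$ in each monomial. So along this axis,
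$$f=\Phi(w)-\ln(1-a_v\xi_v)+\frac{U+b_v\xi_v}{1-a_v\xi_v}$$
for some constants $a_v$, $b_v$ and $U$. Thus $g_v=a_v+b_v+a_vU$, and the coefficient of $\xi_v^2$ is $a_vg_v-a_v^2/2$. The majorant, applied to $\Phi$ alone, gives $|a_v|\leq M_v\leq L$.

For $|\beta|\leq1$ and real $x$, the variational formula for $\ln\cosh$ gives
$$\ln\cosh x\geq\beta x-\sum_{j\geq1}\frac{\beta^{2j}}{2j(2j-1)}\geq\beta x-\beta^2/2-\beta^4.$$
Take $x=\theta g_v$ and $\beta=\theta a_v$, and put $\Gamma=\sum_{v\in T}\ln\cosh(\theta g_v)$. Since $\sum_{v\in T}M_v\leq LX(T)$,
$$\sum_{v\in T}\theta^2(a_vg_v-a_v^2/2)\leq\Gamma+\theta^4\sum_{v\in T}a_v^4\leq\Gamma+\theta^4L^4X(T).$$
Altogether, for every choice of signs,
$$\Psi'\leq\Psi+\theta\sum_{v\in T}g_v\sigma_v+\Gamma+\theta^2Y(T)+O(L^{13})\theta^3X(T).$$
Apply Lemma \ref{lmm:sign} to the vector that equals $-\theta g_v$ on $T$ and $0$ elsewhere. Note that $\Gamma\leq6L\theta X(T)$. Including the seed of $T$, we obtain a description $\pi$ with
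$$\Psi'+\|\pi\|\ln2\leq\Psi+O(R(T)),\qquad R(T)=L^{13}\Big(1+\sqrt{\theta X(T)}+\theta^3X(T)\Big)+\theta^2Y(T).$$

\noindent\textit{Choosing the block.} The values of $\theta$ and $\rho$ give
$$\sqrt{\theta\rho W}=\theta^3\rho W=\theta^2\rho^2W^{3/2}=W^{1/6}.$$
So $\E R(T)=O(L^{14}W^{1/6})$, by (\ref{eq:means}) and Jensen's inequality. Let $\varphi(T)=\sum_{v\in T}2^{-j_v}/Z$. It lies in $[0,1]$ and has mean $\rho$. By (\ref{eq:good}), good blocks contribute at least $\rho/2$ to this mean. Hence some good block $T$ satisfies
$$R(T)\leq(2/\rho)\,(\E R)\,\varphi(T)=O(L^{14}W^{3/4})\,\varphi(T).$$
A move on this block has $Z'=(1-\varphi(T)/2)Z$, so $\varphi(T)\leq2\ln(Z/Z')$.
\end{prf}

\begin{prf}[Proof of Theorem \ref{thr:el}]
Starting from the initial state, make moves from Lemma \ref{lmm:move} until $Z\leq2^{-\tau}$. Initially $Z=n$, and a move reduces $Z$ by at most half. So at any time, the error terms of the moves made so far sum to at most
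$$O(L^{14}W^{3/4})(\ln n+\tau+1)=O(L^{15}W^{11/12})\leq2^{-16}\eta W,$$
by (\ref{eq:small}). Together with Lemma \ref{lmm:start}, this shows by induction that $\Psi\leq W$ throughout, so a next move is always available. Since $\Psi\geq0$ and $W\leq2^{12}(2\Lambda+(2k/\eta)^C)$, it also shows that
\begin{equation}\label{eq:total}
\sum_{\textrm{moves}}\|\pi\|\ln2\leq(1-\eta/7)\Lambda+2+2^{-16}\eta W\leq\Lambda+2+(2k/\eta)^C.
\end{equation}
Each description has at least one bit, so the process stops after $O(W)$ moves.

Let $x$ give each coordinate its more likely value in the final state. We check that $x$ is a solution. At the minimizer, $\mu_B\geq w_B$ and $w_B<1$, so
$$((1+\eta/4)p_B)^L\leq y_B\mu_B\leq W.$$
As $W^{1/L}\leq1+\eta/16$, every event has $p_B\leq1-\eta/8$. In particular, $c_v<1$ for all $v$.

Each move whose block contains $v$ multiplies $c_v^2/s_v$ by at least
$$\frac{(1+\xi_v/2)^2}{1+\xi_v}\geq1+\theta^2/8.$$
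At the end $j_v\geq\tau$, so $s_v\leq4^L(1+\theta^2/8)^{-\tau}\leq2^{-L}$. If $x$ belonged to an original event $B$, then $p_B\geq1-k2^{-L}>1-\eta/8$, a contradiction.

The program for $x$ gives $n$, $k$, $W$, $L$ and the hash $\chi$, if one is used, in $O(\log n)$ bits. It then lists the descriptions of the moves. By (\ref{eq:total}), it has the stated length. The decompressor keeps only the marginals and the counters, and it stops reading when $Z\leq2^{-\tau}$. It makes $O(W)$ moves, in exact arithmetic on dyadic rationals with $O(W\log W)$ bits. Since $W$ is at most a constant times the original $n$, its running time is bounded by a fixed polynomial in $\|x\|$.
\end{prf}

\begin{rmk}
As in \cite{Epstein22}, one can compose with a sampler. If a length preserving, polynomial time function maps every solution into a set $D$, then the bound of Theorem \ref{thr:el} holds for some member of $D$. The polynomial and the additive constant then depend on the sampler. The set $D$ need not be decidable.
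\end{rmk}

\subsection{Lower Bounds}
\label{sec:lower}

The following standard counting argument shows that the leading term is needed even without a time bound.

\begin{prp}\label{prp:lower}
If $D\subseteq\BT^n$ has density $\gamma>0$, then for some $a\in\BT^n$, every $x\in D\oplus a$ has $\K(x)\geq\log(1/\gamma)$.
\end{prp}
\begin{prf}
By Kraft's inequality, fewer than $1/\gamma$ strings have $\K(x)<\log(1/\gamma)$. Each lies in $D\oplus a$ with probability at most $\gamma$ over a uniform $a$.
\end{prf}

Translating a system changes neither its probabilities nor the coordinates that its events read. Take $m=\lfloor n/k\rfloor$ clauses on disjoint sets of $k$ variables. For some choice of signs, every solution has
$$\K(x)\geq-m\log(1-2^{-k})\geq(\log e)\,m2^{-k}.$$
Here $\log(1/\delta)=-m\log(1-(1+\eta)2^{-k})$. Fixing $k$ and a small $\eta$, and letting $n$ grow, shows that the coefficient 1 in Theorem \ref{thr:el} cannot be replaced by a smaller constant.

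For the additive term, take $k=n$, $\eta=1/2$ and the single event $\{x:\K(x)<n-1\}$. Then $\delta\geq1/4$, yet every solution has $\K(x)\geq k-1$.

\section{Resource Bounded Derandomization}

To estimate $\delta$ we use the cluster expansion criterion of \cite{BFPS11}, in the form of \cite[Proposition 2.4(5)]{Harris}.

\begin{lmm}[Cluster Expansion Criterion]\label{lmm:cluster}
Let $\nu>0$. If $w\geq0$ satisfies
$$w_B\sum_{I\subseteq N(B)\textrm{ independent}}\nu^{|I|}\leq\nu$$
for all $B$, then $w\in\Sh$ and $\mu_B(w)\leq\nu$ for all $B$.
\end{lmm}

\begin{thr}\label{thr:sym}
Let a $k$-local system on $\BT^n$ have $m$ events, with $p_B\leq p_0$ and $|N(B)|\leq d+1$ for all $B$. Suppose that $0<ep_0(d+1)\leq1$, and define $\gamma\in(0,1]$ by $\gamma e^{-\gamma}=p_0(d+1)$. For every $0<\epsilon\leq1$ there is a solution $x$ with
$$\K^t(x)\leq\big((\log e)\,e^\gamma(1-\gamma/2)+\epsilon\big)\,p_0m+O\big(\log n+(12k^2/\epsilon)^C\big),$$
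where $t$ and $C$ are as in Theorem \ref{thr:el}. In particular, some solution has $\K^t(x)\leq2p_0m+O(\log n)+k^{O(1)}$.
\end{thr}
\begin{prf}
Put $\eta=\epsilon/(6k)$. The set $N(B)$ splits into at most $k$ classes, each contained in some $\B_v$. For $\nu=ep_0\leq1/(d+1)$, the inequality of arithmetic and geometric means bounds the sum in Lemma \ref{lmm:cluster} by
$$(1+1/k)^k\leq e^{1-1/(6k)}\leq e/(1+\eta).$$
So for all $z\leq1+\eta$, we have $zp\in\Sh$ and $\mu_B(zp)\leq ep_0$.

For $0<z\leq1$, define $u\in(0,\gamma]$ by $ue^{-u}=z\gamma e^{-\gamma}$. For $\nu=u/(d+1)$ the sum is at most $e^u$, so $\mu_B(zp)\leq u/(d+1)$. Since $dz/z=(1/u-1)\,du$,
$$\ln(1/\delta)=\int_0^{1+\eta}\sum_B\mu_B(zp)\,\frac{dz}{z}\leq\frac{m}{d+1}\int_0^\gamma(1-u)\,du+ep_0m\eta=\big(e^\gamma(1-\gamma/2)+e\eta\big)p_0m.$$
Now apply Theorem \ref{thr:el}. The function $e^\gamma(1-\gamma/2)$ increases on $[0,1]$, and $(e/2)\log e<1.97$. So $\epsilon=0.03$ gives the last claim.
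\end{prf}

As $p_0(d+1)$ and $\epsilon$ tend to $0$, the coefficient of $p_0m$ tends to $\log e>1.44$. This matches the lower bound of Section \ref{sec:lower}.

\subsection{{\sc k-Sat}}

\begin{cor}
There is a polynomial $t$ such that every formula with $n$ variables and $m$ clauses, with $k$ distinct variables in each clause and each variable in at most $2^k/(ek)$ clauses, has a satisfying assignment $x$ with
$$\K^t(x)\leq2m2^{-k}+O(\log n)+k^{O(1)}.$$
\end{cor}
\begin{prf}
The events are the violations of the clauses. They have probability $p_0=2^{-k}$, and $|N(B)|\leq2^k/e$. Apply Theorem \ref{thr:sym}.
\end{prf}

\subsection{{\sc Vertex-Disjoint-Cycles}}

We work with simple digraphs in which all in-degrees and out-degrees equal $k$. This is the setting in which the random coloring argument used in \cite{Epstein22} produces cycles. We use a standard variant of it that also makes every part nonempty.

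\begin{cor}
There is a polynomial $t$ such that every $k$-regular digraph on $n$ vertices, $k\geq5$, has a partition $x$ into $c=\lfloor k/(3\ln k)\rfloor$ parts, each containing a directed cycle, with
$$\K^t(x)\leq n/(k^2\ln k)+O(\log n)+k^{O(1)}.$$
\end{cor}
\begin{prf}
Give each vertex $\lceil\log(16k)\rceil$ fair bits, and color it by their value modulo $c$. Each color has probability at least $1/c-1/(16k)$. The event of a vertex $v$ is that some color is missing among its out-neighbors. Its probability is at most
$$c\,e^{-k/c+1/16}\leq\frac{1}{2k^2\ln k}=p_0.$$
It reads $O(k\log k)$ bits and shares bits with at most $k(k-1)$ other events. Also $ep_0k^2\leq1$ for $k\geq5$, so Theorem \ref{thr:sym} applies with $m=n$.

In a solution, every color is used and every vertex has an out-neighbor of its own color. Following such arcs yields a cycle in each color class. The list of colors is computed in polynomial time from the solution and $k$.
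\end{prf}

\end{document}
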